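\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\renewcommand{\theassume}{\Alph{assume}}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}

\title{Termination Rates of Optimal Markov Sequential Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender with a limited set of experiments may gain by running them one after another. For finitely many states and a closed set of experiments with boundedly many outcomes, Ni, Shen and Tang showed that an optimal sequential design exists exactly when some sequence of designs approaching the supremum terminates at a uniform rate: within $n_\epsilon$ steps with probability at least $1-\epsilon$, for every $\epsilon$. The optimum can then be taken to be Markov, that is, a deterministic function of the current belief. Their argument does not say how long the Markov design runs.

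We extend this theorem to compact metric state spaces and arbitrary closed sets of experiments, and we determine how much of the uniform rate a Markov design can keep. If $\alpha>0$ and $\beta\ge 1+1/\alpha$, a single optimal Markov design terminates within $\alpha\, n_\epsilon\log(1/\epsilon)$ steps except with probability $C\epsilon\log^\beta(1/\epsilon)$, for all $\epsilon\le 1/e$ at once, where $C$ does not depend on the instance. If $\beta<1+1/\alpha$, no such constant exists, even with two states and finitely many nontrivial experiments. Both statements follow from one condition on the losses allowed in time and in probability. It is sufficient for all monotone choices of these losses, and necessary under a regularity assumption.
\end{abstract}

\section{Introduction}

In Bayesian persuasion \cite{KG}, a sender commits to an experiment about an unknown state, and a receiver acts on the resulting belief. Ni, Shen and Tang \cite{NST} study a sender who may only use experiments from a given set $F$. She may use as many as she likes and choose each in the light of earlier outcomes, but she is paid only when she stops. The supremum of her expected utility need not be attained.

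Their main existence result \cite[Theorem 3]{NST} assumes finitely many states, a closed set $F$, and a common bound on the number of outcomes of an experiment. It says that an optimal design exists if and only if the supremum is approached by finite designs that terminate at a uniform rate: for every $\epsilon>0$ there is an $n_\epsilon$ such that each of them runs beyond step $n_\epsilon$ with probability at most $\epsilon$. In that case some optimal design is Markov: the current belief determines the next experiment.

The hypothesis of this theorem is quantitative, but the Markov conclusion is not. The proof first builds a history-dependent optimum with the given rate. It then appeals to a general theorem on Markov decision processes, which preserves almost sure termination and gives no rate. Some loss is to be expected, because a sender without memory cannot try a quick experiment a few times and then fall back on a slow and reliable one. This leaves three questions:
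\begin{itemize}
    \item Is the bound on the number of outcomes needed?
    \item Can one optimal Markov design roughly keep the rate, at all confidence levels at once?
    \item What is the smallest loss that can be guaranteed?
\end{itemize}

The bound is not needed. Corollary \ref{cor-exist} gives the existence theorem for every closed $F$ over a compact metric state space, including experiments with a continuum of outcomes. For closed $F$, Corollary \ref{cor-threshold} answers the other two questions. Given $\alpha>0$, an optimal Markov design whose duration $\tau$ satisfies
\begin{equation}\label{eq-headline}
    \Pr\big[\tau>\alpha\, n_\epsilon\log(1/\epsilon)\big]\le C\,\epsilon\log^{\beta}(1/\epsilon)
    \qquad\text{for all }\epsilon\in(0,1/e]
\end{equation}
can be guaranteed, with $C$ independent of the instance, if and only if $\beta\ge 1+1/\alpha$.

More generally, suppose that the given designs miss deadlines $n_1\le n_2\le\cdots$ with probabilities at most $\epsilon_1\ge\epsilon_2\ge\cdots$. We ask for an optimal Markov design that misses each extended deadline $L_kn_k$ with probability $O(e^{-k})$, where $0<L_1\le L_2\le\cdots$. Theorem \ref{thm-upper} provides one whenever
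\[
    \inf_k \frac{L_k}{k}>0
    \quad\text{and}\quad
    \sum_{k\ge1}\bigg(\epsilon_k\exp\Big(k+\sum_{j\le k}\frac1{L_j}\Big)-\frac{M}{L_k}\bigg)^{+}<\infty
    \ \text{ for some }M\ge0 .
\]
It applies to closed $F$. It also applies to any set of finite-outcome experiments if an optimal design meets the deadlines. Theorem \ref{thm-lower} shows that the condition is necessary for an instance-independent guarantee when $e^k\epsilon_k$ is nonincreasing and decays at most polynomially. Its examples have two states and finitely many nontrivial experiments, so they lie within the setting of \cite{NST}.

The construction assigns to each belief an imagined step number, and does there what an optimal time-dependent design would do at that step. The imagined step minimizes a discounted cost of delay, and the minimum serves as a Lyapunov function. Heavy discounting forces quick progress, but it also inflates the risk of reaching beliefs from which every optimal design is slow. The exponent $1/\alpha$ comes from balancing these two effects.

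\section{Related works}

The model of \cite{NST} is a leavable gambling problem in the sense of Dubins and Savage \cite{DS}. Splitting of beliefs is treated in this language by Laraki and Renault \cite{LR}. Our Lemma \ref{lem-optimal} is the Dubins--Savage characterization of optimal strategies as thrifty and equalizing.

Qualitative results on memory are classical. Ornstein \cite{Orn} showed that optimal strategies for reaching a goal in a countable Markov decision process (MDP), when they exist, can be chosen stationary. Kiefer et al.\ \cite{KMSW,KMST} extend this to other objectives. Sudderth \cite{Sud} and Blackwell \cite{Bla} study stationary strategies in Borel models, and Sch\"al \cite{Sch} studies existence through compactness of the set of policies. Corollary \ref{cor-exist}, taken alone, is in the spirit of this literature. Our main contribution is the control of the whole distribution of the duration, which these results do not provide.

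It is also known that meeting deadlines exactly takes memory. Chatterjee and Ibsen-Jensen \cite{CI} bound the memory needed for finite-horizon reachability. Bruy\`ere et al.\ \cite{BFRR} and Randour, Raskin and Sankur \cite{RRS1,RRS2} show that memory is needed to combine several guarantees on the time to reach a target. The first example in our proof of Theorem \ref{thm-lower} adapts their example of retrying and then falling back. Ashkenazi-Golan et al.\ \cite{AFPS} compare strategies in a fixed finite MDP on all long horizons. We allow no memory, and ask how far infinitely many deadlines must be relaxed, uniformly over instances.

Passing from a drift inequality to a tail bound is a standard technique. Our drift inequality is of the subgeometric type studied by Douc et al.\ \cite{DFMS}. The work here lies in constructing a Markov rule that satisfies a sharp enough one.

\section{Preliminary}

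The set of states $\Omega$ is a compact metric space. The set of beliefs $X=\Delta(\Omega)$ and the set $\Delta(X)$ carry their weak topologies, so both are compact and metrizable. We write $\mathbb N=\{0,1,\dots\}$ and $x^+=\max\{x,0\}$. Logarithms are natural.

\subsection{Feasible experiments}

An experiment is a distribution $\pi\in\Delta(X)$ over posteriors. Its mean $\sigma(\pi)\in X$ is continuous in $\pi$. Let $F_0$ be the set of experiments with finite support, and let $T$ be the set of point masses, called trivial experiments. The feasible set $F\subseteq\Delta(X)$ contains $T$. At belief $p$ the sender chooses from $\mathcal F(p)=\{\pi\in F:\sigma(\pi)=p\}$. \emph{We assume throughout that $F\subseteq F_0$ or that $F$ is closed in $\Delta(X)$.}

For closed $F$ we use two standard facts.
\begin{itemize}
    \item[(S1)] If $g:X\to[-\infty,\infty)$ is upper semicontinuous, then so are $\pi\mapsto\int g\,d\pi$ and
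    $Qg(p)\coloneqq\max_{\pi\in\mathcal F(p)}\int g\,d\pi$. A maximizer can be chosen as a Borel function of $p$ \cite[Propositions 7.31 and 7.33]{BS}.
    \item[(S2)] A Borel subset of a product of two Polish spaces whose vertical sections are compact contains the graph of a Borel function defined on its projection \cite[Theorem 18.18]{Kec}.
\end{itemize}

\subsection{Sequential persuasions and utilities}

The sender's utility from stopping at belief $p$ is $v(p)$, where $v:X\to[\underline V,\overline V]$ is upper semicontinuous and $\underline V>0$. An instance is a triple $(\mu,F,v)$ with prior $\mu\in X$.

\begin{define}
A sequential persuasion $S$ consists of Borel maps $\phi_i:X^i\to\Delta(X)$, $i\ge1$, with $\phi_i(p_0,\dots,p_{i-1})\in\mathcal F(p_{i-1})$, and a stopping time $\tau$ of the sequence of beliefs, called its duration. Started from $\mu$, it generates $b_0=\mu$ and $b_i\sim\phi_i(b_0,\dots,b_{i-1})$. Its utility is
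\[
    \V(S)=\E\big[v(b_\tau);\,\tau<\infty\big].
\]
It is an $n$-step persuasion if $\tau\le n$, and a finite-step persuasion if this holds for some $n$.
\end{define}

Let $v_n(\mu)$ and $v_\infty(\mu)$ be the suprema of $\V$ over $n$-step persuasions and over all persuasions from $\mu$. A persuasion is \emph{optimal} if $\V(S)=v_\infty(\mu)$. The \emph{truncation} of $S$ at $n$ has duration $\min\{\tau,n\}$. Its utility is at least $\E[v(b_\tau);\tau\le n]$, which tends to $\V(S)$. Hence $v_n$ increases to $v_\infty$.

\begin{define}
A Markov rule is a Borel set $D\subseteq X$ together with a Borel map $\rho$ on $D$ such that $\rho(p)\in\mathcal F(p)\setminus T$. The corresponding Markov persuasion runs $\rho(b_i)$ while $b_i\in D$, and stops at the first belief outside $D$.
\end{define}

\subsection{Termination schedules}

The following is Assumption 3 of \cite{NST}.

\begin{assume}\label{as-uniform}
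There are finite-step persuasions $S_1,S_2,\dots$ from $\mu$, with durations $\tau_1,\tau_2,\dots$, such that $\V(S_j)\to v_\infty(\mu)$ and $\sup_j\Pr[\tau_j>n]\to0$ as $n\to\infty$.
\end{assume}

For such a sequence, $n_\epsilon$ denotes the least integer $n\ge1$ with $\sup_j\Pr[\tau_j>n]\le\epsilon$.

\begin{define}
A tolerance is a nonincreasing sequence $(\epsilon_k)_{k\ge1}$ in $(0,1]$ together with a nondecreasing sequence $(L_k)_{k\ge1}$ in $(0,\infty)$. A schedule is a nondecreasing sequence $(n_k)_{k\ge1}$ of positive integers. Given both, a persuasion
\begin{itemize}
    \item meets the schedule if $\Pr[\tau>n_k]\le\epsilon_k$ for every $k\ge1$;
    \item follows the schedule with constant $C$ if $\Pr[\tau>L_kn_k]\le Ce^{-k}$ for every $k\ge1$.
\end{itemize}
\end{define}

For a tolerance we write
\[
    a=\inf_{k\ge1}\frac{L_k}{k},\qquad H_k=\sum_{j=1}^k\frac1{L_j},\qquad w_k=\epsilon_ke^{k+H_k}.
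\]
We also set $n_0=0$, $H_0=0$ and $\epsilon_0=w_0=1$.

\subsection{Discussion}

For finite $\Omega$ and $F\subseteq F_0$ this is the model of \cite{NST}. Only countably many histories occur there, so measurability is no restriction. A persuasion in \cite{NST} terminates once it uses only trivial experiments, and the first such step is a stopping time. Conversely, if one of our persuasions is continued by trivial experiments after $\tau$, it terminates no later in their sense and has no smaller utility. Thus $v_n$ and $v_\infty$ are the same in both models, and for Markov persuasions the two notions of duration coincide.

As in \cite{NST}, Markov rules are deterministic. Our lower bound makes no claim about rules that randomize over experiments.

\section{Certificates of optimality}

Following \cite{NST}, call $\pi\in F$ \emph{exact} if $\int v_\infty\,d\pi=v_\infty(\sigma(\pi))$, and let $N=\{p:v_\infty(p)=v(p)\}$. All lemmas are proved in the appendices.

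\begin{lemma}\label{lem-optimal}
If $F$ is closed, then $v_\infty$ is Borel. Whether $F$ is closed or contained in $F_0$, we have $\int v_\infty\,d\pi\le v_\infty(\sigma(\pi))$ for every $\pi\in F$. A persuasion is optimal if and only if, almost surely, $\tau<\infty$, $b_\tau\in N$, and all experiments run before stopping are exact.
\end{lemma}

An optimal sender must therefore reach $N$ by exact experiments. A certificate records how she can do this, at a bounded expected cost of delay, when she is allowed to count steps.

\begin{define}\label{def-cert}
A delay cost is a nondecreasing function $c:\mathbb N\to[0,\infty]$ with $c(t)\to\infty$. A certificate for $c$ consists of a Borel set $Z\subseteq N$ and, for every $t\in\mathbb N$,
\begin{itemize}
    \item a Borel function $W_t:X\to[0,\infty]$ with $W_t\ge c(t)$;
    \item a Borel map $\rho_t$ on $D_t\coloneqq\{p\notin Z:W_t(p)<\infty\}$ such that $\rho_t(p)\in\mathcal F(p)$ is exact and
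    $\int W_{t+1}\,d\rho_t(p)\le W_t(p)$.
\end{itemize}
\end{define}

In particular, $W_t\ge c(t+1)$ on $D_t$.

\begin{lemma}\label{lem-cert}
Let $c$ be a delay cost and let $C_0<\infty$.
\begin{enumerate}
    \item[(i)] If $F\subseteq F_0$ and some optimal persuasion from $\mu$ has $\E c(\tau)\le C_0$, then there is a certificate with $W_0(\mu)\le C_0$.
    \item[(ii)] If $F$ is closed, there is a single certificate such that $W_0(\mu)\le C_0$ at every prior $\mu$ from which there are persuasions $S_j$ with $\V(S_j)\to v_\infty(\mu)$ and $\E c(\tau_j)\le C_0$.
\end{enumerate}
\end{lemma}

Part (ii) replaces the limit of trees with bounded branching used in \cite{NST}. We take limits of penalized value functions, so the number of outcomes plays no role.

\section{Optimal Markov persuasion with a termination rate}

In this section we fix a schedule and a tolerance that satisfies the following condition.

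\begin{assume}\label{as-series}
We have $a>0$, and for some $M\ge0$ the sum $\Sigma\coloneqq\sum_{k\ge1}(w_k-M/L_k)^+$ is finite.
\end{assume}

The steps in $(n_{k-1},n_k]$ will be discounted at a rate $1/d_k$. Part (a) of the next lemma says that these rates are large enough to force termination in time. Part (b) says that the total discount is small. The numbers $\gamma_k$ measure how fast the rate changes.

\begin{lemma}\label{lem-rates}
There are numbers $a\le d_1\le d_2\le\cdots$ and $\gamma_1,\gamma_2,\ldots\in[0,1]$ such that, with
\[
    \eta_k=\frac{n_k-n_{k-1}}{d_k},\qquad \Gamma_k=\sum_{j=1}^k\frac{\gamma_j}{2L_j},\qquad \Gamma_0=0,
\]
the following hold for every $k\ge1$:
\begin{enumerate}
    \item[(a)] $d_1+\dots+d_k\le L_{k+2}\,n_{k+2}$;
    \item[(b)] $\eta_k\le 1/a$ and $\eta_1+\dots+\eta_k\le 1/a+H_{k-1}-\Gamma_{k-1}$;
    \item[(c)] if $1\le j\le k$ and $\gamma_j+\dots+\gamma_{k-1}\le\frac12$, then $d_k\le4d_j$.
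\end{enumerate}
\end{lemma}

Define
\[
    A_k=6\Big(1+\sum_{j=1}^{k-1}\gamma_je^j\Big),\qquad B_k=\frac{4e^k}{d_k},\qquad
    \kappa(t)=\min\{k\ge1:t\le n_k\},
\]
where $\min\emptyset=\infty$. If $\kappa(t)=\infty$, put $c(t)=\infty$. Otherwise put
\begin{equation}\label{eq-cost}
    R(t)=\sum_{s=1}^t\frac1{d_{\kappa(s)}},\qquad
    c^\circ(t)=\sum_{s=1}^te^{R(s)}B_{\kappa(s)},\qquad
    c(t)=c^\circ(t)+e^{R(t)}A_{\kappa(t)} .
\end{equation}
The charge $A_k$ grows only where the rate changes, and each such change also saves discount through $\Gamma_k$. This saving is what allows the term $M/L_k$ in Assumption \ref{as-series}, and with it the endpoint $\beta=1+1/\alpha$ in \eqref{eq-headline}.

\begin{lemma}\label{lem-cost}
We have $A_k+B_k\to\infty$, and $c$ is a delay cost. There is a constant $C_0\ge1$, depending only on $a$, $M$ and $\Sigma$, such that every persuasion that meets the schedule has $\E c(\tau)\le C_0$.
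\end{lemma}

\begin{theorem}\label{thm-upper}
Under Assumption \ref{as-series} there is a constant $C$, depending only on $a$, $M$ and $\Sigma$, with the following property. Take any instance $(\mu,F,v)$ and any schedule, and suppose that
\begin{enumerate}
    \item[(i)] $F\subseteq F_0$ and some optimal persuasion from $\mu$ meets the schedule; or
    \item[(ii)] $F$ is closed and there are persuasions $S_j$ from $\mu$, each meeting the schedule, with $\V(S_j)\to v_\infty(\mu)$.
\end{enumerate}
Then there is an optimal Markov persuasion from $\mu$ with
\[
    \Pr[\tau>L_kn_k]\le Ce^{-k}\qquad\text{for every }k\ge1 .
\]
For closed $F$, one Markov rule serves all priors at which (ii) holds for the given schedule.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem-cert} and \ref{lem-cost}, the cost \eqref{eq-cost} has a certificate with $W_0(\mu)\le C_0$. In case (ii) the certificate does not depend on $\mu$, and neither does the rule we build from it.

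\medskip\noindent\textbf{The rule.}
Let $D=\bigcup_tD_t$. If $p\in D_t$, then $c(t+1)\le W_t(p)<\infty$. So $k=\kappa(t+1)$ is finite, and
\begin{equation}\label{eq-score}
    e^{-R(t)}\big(W_t(p)-c^\circ(t)\big)\ \ge\ e^{-R(t)}\big(c(t+1)-c^\circ(t)\big)\ \ge\ A_k+B_k .
\end{equation}
Since $\kappa(t)\to\infty$ and $A_k+B_k\to\infty$, the left side attains its minimum over $\{t:p\in D_t\}$. Call the minimum $\Phi(p)$, let $t(p)$ be the least minimizer, and set $\rho(p)=\rho_{t(p)}(p)$. Put $\Phi=0$ outside $D$. All these objects are Borel.

\medskip\noindent\textbf{The drift inequality.}
We claim that there is a Borel function $\ell:D\to\{1,2,\dots\}$ with
\begin{equation}\label{eq-drift}
    \Phi(p)\ge e^{\ell(p)}
    \qquad\text{and}\qquad
    \int\Phi\,d\rho(p)\le e^{-1/d_{\ell(p)}}\,\Phi(p)
    \qquad\text{for all }p\in D.
\end{equation}
Fix $p\in D$, and write $t=t(p)$ and $k=\kappa(t+1)$. Almost every outcome $q$ of $\rho(p)$ has $W_{t+1}(q)<\infty$, so it lies in $D_{t+1}\cup Z$. Such a $q$ satisfies
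\[
    \Phi(q)\le e^{-R(t+1)}\big(W_{t+1}(q)-c^\circ(t+1)\big).
\]
On $D_{t+1}$ this follows from the definition of $\Phi$. On $Z$ the left side is zero and $W_{t+1}\ge c(t+1)\ge c^\circ(t+1)$. Integrating gives
\begin{equation}\label{eq-raw}
    \int\Phi\,d\rho(p)\le e^{-R(t+1)}\big(W_t(p)-c^\circ(t+1)\big)=e^{-1/d_k}\Phi(p)-B_k .
\end{equation}
If $\Phi(p)\ge e^k$, take $\ell(p)=k$, and \eqref{eq-drift} follows. Otherwise take $\ell=\ell(p)=\lfloor\log\Phi(p)\rfloor$. By \eqref{eq-score} we have $\Phi(p)\ge A_k\ge6$, so $1\le\ell<k$. Moreover,
\[
    6e^\ell\sum_{j=\ell}^{k-1}\gamma_j\le A_k\le\Phi(p)<e^{\ell+1},
\]
so the sum is less than $e/6<1/2$. Lemma \ref{lem-rates}(c) gives $d_k\le4d_\ell$, and hence $B_k\ge e^k/d_\ell\ge\Phi(p)/d_\ell$. The right side of \eqref{eq-raw} is then at most $(1-1/d_\ell)\Phi(p)\le e^{-1/d_\ell}\Phi(p)$. This proves \eqref{eq-drift}.

Since $0<\Phi(p)<\infty$, \eqref{eq-drift} also shows that $\rho(p)$ is nontrivial. Thus $(D,\rho)$ is a Markov rule.

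\medskip\noindent\textbf{Termination.}
Run the rule from $\mu$. For finite $i\le\tau$ let $G_i=\sum_{j<i}1/d_{\ell(b_j)}$. Put $Y_i=e^{G_i}\Phi(b_i)$ for $i<\tau$, and $Y_i=0$ for $i\ge\tau$. By \eqref{eq-drift}, $(Y_i)$ is a nonnegative supermartingale, and $Y_0\le W_0(\mu)\le C_0$. Fix $k\ge1$. By Ville's maximal inequality, the event
\[
    \mathcal E_k=\big\{Y_i<e^{k+1-1/a}\text{ for all }i\big\}
\]
fails with probability at most $C_0e^{1/a-1-k}$.

Suppose that $\mathcal E_k$ occurs, and let $i<\tau$. The first inequality in \eqref{eq-drift} gives $\ell(b_i)+G_i<k+1-1/a$. Since $G_{i+1}\le G_i+1/a$, we obtain $k-G_{i+1}>\ell(b_i)-1$. So the interval $(k-G_{i+1},\,k-G_i]$, whose length is $1/d_{\ell(b_i)}$, lies in $(\ell(b_i)-1,\,k]$. As $(d_j)$ is nondecreasing, the function $y\mapsto d_{\lceil y\rceil}$ has integral at least $1$ over this interval. The intervals for different $i<\tau$ are disjoint subsets of $(0,k]$. Therefore
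\[
    \tau\le\int_0^kd_{\lceil y\rceil}\,dy=d_1+\dots+d_k\le L_{k+2}\,n_{k+2}.
\]
We have shown that $\Pr[\tau>L_{k+2}n_{k+2}]\le C_0e^{1+1/a}e^{-(k+2)}$ for all $k\ge1$. The constant $C=C_0e^{2+1/a}$ covers the indices $1$ and $2$ as well.

\medskip\noindent\textbf{Optimality.}
The bound implies $\tau<\infty$ almost surely. The prior lies in $D\cup Z$, and every $\rho(p)$ is concentrated on $D\cup Z$. Hence $b_\tau\in Z\subseteq N$ almost surely. Every $\rho(p)$ is exact, so the persuasion is optimal by Lemma \ref{lem-optimal}.
\end{proof}

Dropping the rate gives Theorem 3 of \cite{NST} with no restriction on the outcomes of experiments.

\begin{coro}\label{cor-exist}
If $F$ is closed, the following are equivalent: Assumption \ref{as-uniform} holds at $\mu$; there is an optimal persuasion from $\mu$; there is an optimal Markov persuasion from $\mu$.
\end{coro}

\begin{proof}
The tolerance $\epsilon_k=e^{-k}k^{-2}$, $L_k=k$ has $w_k\le e/k$, so it satisfies Assumption \ref{as-series}. Under Assumption \ref{as-uniform}, Theorem \ref{thm-upper}(ii) applies to the schedule $n_k=n_{\epsilon_k}$ and gives an optimal Markov persuasion. Conversely, an optimal persuasion stops almost surely by Lemma \ref{lem-optimal}, so its truncations satisfy Assumption \ref{as-uniform}.
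\end{proof}

\section{Necessity of the loss in rate}

We now show that Assumption \ref{as-series} cannot be weakened among tolerances that are regular in the following sense.

\begin{assume}\label{as-regular}
The sequence $e^k\epsilon_k$ is nonincreasing, and for some $\beta\ge0$ we have $e^k\epsilon_k\ge k^{-\beta}$ for all large $k$.
\end{assume}

\subsection{Finite binary instances}

Call an instance \emph{finite binary} if $|\Omega|=2$ and $F$ consists of $T$ and finitely many elements of $F_0$. Such an $F$ is closed, and its experiments have boundedly many outcomes.

It is easier to describe examples as finite MDPs. A finite MDP has finitely many sites, one of them initial, and a finite nonempty set of actions at each site. An action takes one step. It moves to each site with a given probability, and \emph{finishes} with the remaining probability. Strategies are deterministic and may depend on the history. A strategy is \emph{memoryless} if it depends only on the current site. We write $\hat\tau$ for the number of steps until the play finishes. A \emph{corridor of length $f$} is a path of sites with one action each, which finishes exactly $f$ steps after its entrance is reached.

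\begin{lemma}\label{lem-embed}
For every finite MDP and every $\zeta\in(0,\frac12]$ there is a finite binary instance with the following properties. Every strategy induces an optimal persuasion with
\[
    \Pr[\tau>x]=(1-\zeta)^{\lfloor x\rfloor}\Pr[\hat\tau>x]\qquad\text{for all }x\ge0,
\]
and every optimal Markov persuasion is induced by a memoryless strategy.
\end{lemma}

\subsection{The lower bound}

The main example combines two weaknesses of a memoryless sender. She cannot retry an experiment for a limited time, and she cannot use an earlier outcome to spread her risk over several deadlines. We cut the indices into blocks
\[
    I_i=\{i^2+1,\dots,(i+1)^2\},\qquad\text{and put}\qquad h_i=\frac{2i+1}{L_{(i+1)^2}}\qquad(i\ge1).
\]
Each block is used against one of the two weaknesses. The next lemma chooses the set $\mathcal A$ of blocks used against the second.

\begin{lemma}\label{lem-blocks}
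Suppose that $a>0$, that Assumption \ref{as-regular} holds, and that Assumption \ref{as-series} fails. Then for every $i_0\ge1$ the quantity
\[
    \Theta(\mathcal A)=\sum_{m\in\mathcal A}\ \sum_{k\in I_m}e^k\epsilon_k\,
    \exp\bigg(\sum_{i_0\le i<m,\ i\notin\mathcal A}h_i\bigg)
\]
is unbounded over finite sets $\mathcal A\subseteq\{i_0,i_0+1,\dots\}$.
\end{lemma}

\begin{theorem}\label{thm-lower}
Suppose that a tolerance satisfies Assumption \ref{as-regular} but not Assumption \ref{as-series}. Then for every $C$ there are a finite binary instance and a schedule such that some optimal persuasion meets the schedule, but no optimal Markov persuasion follows it with constant $C$.
\end{theorem}

\begin{proof}
We may assume that $C\ge1$.

\medskip\noindent\textbf{The case $a=0$.}
Choose $k_1$ with $Ce^{-k_1}<\frac12$, and an integer $s\ge1$ with $2^{-s}\le\epsilon_{k_1}$. Let $f=\lceil L_{k_1}s\rceil$. The initial site has two actions. The first stays with probability $\frac12$ and otherwise finishes. The second moves to the entrance of a corridor of length $f$. Apply Lemma \ref{lem-embed} with $(1-\zeta)^f\ge\frac12$.

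Let $n_k=s$ for $k\le k_1$, and $n_k=s+1+f$ for $k>k_1$. Using the first action up to $s$ times and then the second meets this schedule. The Markov persuasion that uses the second action has $\Pr[\tau>L_{k_1}n_{k_1}]\ge\frac12>Ce^{-k_1}$. The one that uses the first has $\Pr[\tau>L_kn_k]\ge4^{-L_k(s+1+f)}$ for all $k$. This exceeds $Ce^{-k}$ for some $k$, because $a=0$ implies $\liminf_kL_k/k=0$.

\medskip\noindent\textbf{The case $a>0$: parameters.}
Let $q_i=\epsilon_{i^2}/2$, and define $g_i$ by
\begin{equation}\label{eq-g}
    q_ie^{-g_i}=4Ce^{-(i+1)^2}.
\end{equation}
By Assumption \ref{as-regular} we can fix $i_0$ such that $4Ce^{-i_0^2}\le1$ and
\[
    g_i\ge2i+1-2\beta\log i-\log(8C)>0\qquad\text{for all }i\ge i_0.
\]
Put $\xi_i=2^{-i}+\big(2\beta\log i+\log(8C)\big)/L_{(i+1)^2}$. These numbers are positive, and they are summable because $a>0$. By Lemma \ref{lem-blocks}, choose $\mathcal A$ with $\Theta(\mathcal A)\ge16C\exp(\sum_{i\ge i_0}\xi_i)$. Let $K=\bigcup_{m\in\mathcal A}I_m$. Call $i$ a \emph{stage} if $i_0\le i<\max\mathcal A$ and $i\notin\mathcal A$.

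We will choose a positive integer $s_i$ for each stage $i$, and $f_j$ for each $j\in K$. The schedule is
\begin{equation}\label{eq-schedule}
    n_k=3+\sum_{\text{stages }i:\ i^2<k}(s_i+1)+\sum_{j\in K:\ j<k}f_j .
\end{equation}
The choices are made block by block in increasing order, and in increasing order within a block. For $j\in K$, the number $n_j$ involves only earlier choices, and we set $f_j=\lceil L_jn_j\rceil$. For a stage $i$, write $l=(i+1)^2$. Since $I_i\cap K=\emptyset$, the difference $n_l-s_i$ involves only earlier choices. So we can take $s_i$ large enough that
\[
    \frac{g_is_i}{L_ln_l}\ge\frac{g_i}{L_l}-2^{-i}\ge h_i-\xi_i .
\]
We then set $\lambda_i=\exp\big(-g_i/(L_ln_l)\big)\in(0,1)$.

For $k\in I_m$ with $m\in\mathcal A$, let $\Lambda_k=\prod_{\text{stages }i<m}\lambda_i^{-s_i}$. The last display and the choice of $\mathcal A$ give $\sum_{k\in K}e^k\epsilon_k\Lambda_k\ge16C$. Hence there is a probability vector $(\chi_k)_{k\in K}$ with
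\begin{equation}\label{eq-chi}
    \chi_k\le\frac{e^k\epsilon_k\Lambda_k}{16C}.
\end{equation}

\medskip\noindent\textbf{The MDP.}
The initial site has one action, which moves to a site $y_k$ with probability $\chi_k$, for $k\in K$. The only action at $y_k$ moves to a common site $z$. From $z$ there is one \emph{route} for each $k\in K$. If $k\in I_m$, route $k$ consists of sites $x_{k,i}$, one for each stage $i<m$ in increasing order, followed by a corridor of length $f_k$.

Give $z$ the weight $1$, give $x_{k,i}$ the weight $q_i$, and give the entrance of corridor $k$ the weight $4Ce^{-k}$. The weights do not increase along a route. Indeed, $(q_i)$ is nonincreasing and at most $1$; we have $4Ce^{-k}\le1$ by the choice of $i_0$; and $4Ce^{-k}\le q_i$ for stages $i<m$ by \eqref{eq-g}.

To \emph{advance} along a route is to move to its next site with probability equal to the next weight divided by the current weight, and otherwise to finish. The actions at $z$ are to advance along any one route. At $x_{k,i}$ one can advance or \emph{retry}. Retrying stays with probability $\lambda_i$ and otherwise finishes.

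\medskip\noindent\textbf{A strategy that meets the schedule.}
After passing through $y_k$, take route $k$. At $x_{k,i}$, retry up to $s_i$ times and then advance. A play then spends three steps up to and including the action at $z$, at most $s_i+1$ steps at stage $i$, and $f_j$ steps in corridor $j$. By \eqref{eq-schedule}, it lasts more than $n_k$ steps only if it reaches a stage $i$ with $i^2\ge k$ or a corridor $j\ge k$.

Conditionally on the route, the first such stage is reached with probability at most $q_i\le\epsilon_k/2$. Corridor $j$ is reached with probability $\chi_j\cdot4Ce^{-j}/\Lambda_j$, which is at most $\epsilon_j/4$ by \eqref{eq-chi}. Assumption \ref{as-regular} gives $\sum_{j\ge k}\epsilon_j\le\epsilon_k\sum_{j\ge k}e^{k-j}\le2\epsilon_k$. Altogether, $\Pr[\hat\tau>n_k]\le\epsilon_k$ for every $k$.

\medskip\noindent\textbf{Memoryless strategies.}
A memoryless strategy always takes the same route $k$. If it advances at every site of this route, it reaches the corridor with probability $4Ce^{-k}$, and then $\hat\tau>f_k\ge L_kn_k$. Otherwise let $x_{k,i}$ be the first site at which it retries, and let $l=(i+1)^2$. It reaches this site with probability $q_i$ and retries there until it finishes. By \eqref{eq-g},
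\[
    \Pr[\hat\tau>L_ln_l]\ge q_i\lambda_i^{L_ln_l}=4Ce^{-l}.
\]
In both cases $\Pr[\hat\tau>L_ln_l]\ge4Ce^{-l}$ for some $l\le\bar k\coloneqq\max K$.

Finally, apply Lemma \ref{lem-embed} with $(1-\zeta)^{L_{\bar k}n_{\bar k}}\ge\frac12$. The history-dependent strategy above induces an optimal persuasion that meets the schedule. Every optimal Markov persuasion has $\Pr[\tau>L_ln_l]\ge2Ce^{-l}$ for some $l$.
\end{proof}

\subsection{The exact threshold}

Under Assumption \ref{as-regular}, Theorems \ref{thm-upper} and \ref{thm-lower} characterize the tolerances that can be guaranteed. In terms of the rate $n_\epsilon$ they give the following statement.

\begin{coro}\label{cor-threshold}
Let $\alpha>0$. If $\beta\ge1+1/\alpha$, there is a constant $C=C(\alpha,\beta)$ such that, for every instance with closed $F$ and every sequence as in Assumption \ref{as-uniform}, some optimal Markov persuasion satisfies \eqref{eq-headline}. If $\beta<1+1/\alpha$, there is no such constant, even for finite binary instances.
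\end{coro}

\begin{proof}
Increasing $\beta$ weakens \eqref{eq-headline}, so we may assume that $\beta\ge0$. Let $\epsilon_k=e^{-k}k^{-\beta}$, which satisfies Assumption \ref{as-regular}. For $L_k=\alpha k$, the ratio $w_k/k^{1/\alpha-\beta}$ lies between two positive constants. Hence Assumption \ref{as-series} holds exactly when $\beta\ge1+1/\alpha$.

Suppose that $\beta\ge1+1/\alpha$, and apply Theorem \ref{thm-upper}(ii) with $n_k=n_{\epsilon_k}$. Given $\epsilon\le1/e=\epsilon_1$, let $k$ be the largest index with $\epsilon_k\ge\epsilon$. Then $k\le\log(1/\epsilon)$ and $n_k\le n_\epsilon$. Also $\epsilon_{k+1}<\epsilon$, so $e^{-k}<e\,\epsilon\,(2\log(1/\epsilon))^\beta$. This gives \eqref{eq-headline}.

Suppose that $\beta<1+1/\alpha$ and that some constant $C$ works for all finite binary instances. Choose $\alpha'>\alpha$ with $\beta<1+1/\alpha'$. If an optimal persuasion meets a schedule, its truncations satisfy Assumption \ref{as-uniform} with $n_{\epsilon_k}\le n_k$. We have $\log(1/\epsilon_k)\le(1+\beta)k$ for all $k$. We also have $\alpha\log(1/\epsilon_k)\le\alpha'k$ for all $k\ge k_0$, where $k_0$ depends only on $\alpha,\alpha',\beta$. So \eqref{eq-headline} gives an optimal Markov persuasion with
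\[
    \Pr[\tau>\alpha'kn_k]\le\max\{C(1+\beta)^\beta,\,e^{k_0}\}\,e^{-k}\qquad\text{for all }k\ge1 .
\]
This contradicts Theorem \ref{thm-lower} for $L_k=\alpha'k$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AFPS} G. Ashkenazi-Golan, J. Flesch, A. Predtetchinski and E. Solan. Reachability and safety objectives in Markov decision processes on long but finite horizons. arXiv:1911.05578, 2019.
\bibitem{BS} D. P. Bertsekas and S. E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
\bibitem{Bla} D. Blackwell. On stationary policies. \emph{Journal of the Royal Statistical Society A}, 133, 1970.
\bibitem{BFRR} V. Bruy\`ere, E. Filiot, M. Randour and J.-F. Raskin. Meet your expectations with guarantees: beyond worst-case synthesis in quantitative games. \emph{Information and Computation}, 254, 2017.
\bibitem{CI} K. Chatterjee and R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617, 2012.
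\bibitem{DFMS} R. Douc, G. Fort, E. Moulines and P. Soulier. Practical drift conditions for subgeometric rates of convergence. \emph{Annals of Applied Probability}, 14, 2004.
\bibitem{DS} L. E. Dubins and L. J. Savage. \emph{How to Gamble If You Must}. McGraw-Hill, 1965.
\bibitem{KG} E. Kamenica and M. Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101, 2011.
\bibitem{Kec} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{KMST} S. Kiefer, R. Mayr, M. Shirmohammadi and P. Totzke. Transience in countable MDPs. arXiv:2012.13739, 2020.
\bibitem{KMSW} S. Kiefer, R. Mayr, M. Shirmohammadi and D. Wojtczak. Parity objectives in countable MDPs. arXiv:1704.04490, 2017.
\bibitem{LR} R. Laraki and J. Renault. Acyclic gambling games. arXiv:1702.06866, 2017.
\bibitem{NST} B. Ni, W. Shen and P. Tang. Sequential persuasion using limited experiments. arXiv:2303.10619, 2023.
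\bibitem{Orn} D. Ornstein. On the existence of stationary optimal strategies. \emph{Proceedings of the American Mathematical Society}, 20:563--569, 1969.
\bibitem{RRS1} M. Randour, J.-F. Raskin and O. Sankur. Percentile queries in multi-dimensional Markov decision processes. arXiv:1410.4801, 2014.
\bibitem{RRS2} M. Randour, J.-F. Raskin and O. Sankur. Variations on the stochastic shortest path problem. arXiv:1411.0835, 2014.
\bibitem{Sch} M. Sch\"al. On dynamic programming: compactness of the space of policies. \emph{Stochastic Processes and their Applications}, 3, 1975.
\bibitem{Sud} W. D. Sudderth. On the existence of good stationary strategies. \emph{Transactions of the American Mathematical Society}, 135:399--414, 1969.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem-optimal}}
\begin{proof}
Suppose that $F$ is closed. Backward induction with the Borel maximizers of (S1) shows that $v_{n+1}=Qv_n$ and that every $v_n$ is upper semicontinuous. So $v_\infty$ is Borel, and monotone convergence gives $\int v_\infty\,d\pi\le v_\infty(\sigma(\pi))$ for $\pi\in F$. If $F\subseteq F_0$, the same inequality follows by running $\pi$ and then a nearly optimal persuasion from each of its finitely many outcomes. In that case a persuasion visits only countably many beliefs, so measurability of $v_\infty$ is not needed.

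For any persuasion $S$, the process $v_\infty(b_{\min\{i,\tau\}})$ is therefore a bounded supermartingale. Let $Y$ be its limit. Then
\[
    v_\infty(\mu)\ge\E Y\ge\V(S).
\]
The first inequality is an equality exactly when, almost surely, every experiment run before stopping is exact. For the second, note that $Y=v_\infty(b_\tau)\ge v(b_\tau)$ on $\{\tau<\infty\}$ and $Y\ge\underline V>0$ on $\{\tau=\infty\}$. So it is an equality exactly when $\tau<\infty$ and $b_\tau\in N$ almost surely.
\end{proof}

\section{Proof of Lemma \ref{lem-cert}}
\begin{proof}
\textbf{Part (i).}
Let $S$ be the given optimal persuasion. Let $Z$ be the countable set of beliefs at which it stops with positive probability. By Lemma \ref{lem-optimal}, $Z\subseteq N$. Call a history $(p_0,\dots,p_t)$ \emph{live} if it has positive probability and $\tau\ge t$ on it. There are finitely many live histories of each length. Define
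\[
    W_t(p)=\min\big\{\E[c(\tau)\mid b_0=p_0,\dots,b_t=p_t]\ :\ (p_0,\dots,p_t)\text{ is live and }p_t=p\big\},
\]
with $\min\emptyset=\infty$. Then $W_t\ge c(t)$ and $W_0(\mu)\le C_0$.

For $p\in D_t$, choose a minimizing history. Since $p\notin Z$, the persuasion does not stop there. Let $\rho_t(p)$ be the experiment it runs next, which is exact by Lemma \ref{lem-optimal}. Each outcome extends the history to a live one, so the tower property gives $\int W_{t+1}\,d\rho_t(p)\le W_t(p)$. Each $W_t$ is finite at only finitely many points, so all these objects are Borel.

\medskip\noindent\textbf{Part (ii).}
For integers $m\ge1$ and $t\ge0$ let
\[
    J_{m,t}(p)=\sup_S\big\{m\V(S)-\E c(t+\tau)\big\},
\]
where $S$ ranges over finite-step persuasions from $p$.

We first show that $J_{m,t}$ is upper semicontinuous. If $c(t)=\infty$, it is identically $-\infty$, so assume that $c(t)<\infty$. Let $J^n_{m,t}$ be the supremum over $n$-step persuasions. Backward induction with (S1) gives
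\[
    J^0_{m,t}=mv-c(t),\qquad J^{n+1}_{m,t}=\max\{J^0_{m,t},\,QJ^n_{m,t+1}\},
\]
and shows that these functions are upper semicontinuous. In the supremum defining $J_{m,t}$ we may restrict to persuasions that do at least as well as stopping at once. These satisfy $\E c(t+\tau)-c(t)\le m\overline V$. Hence, once $n$ is large enough that $c(t+n)>c(t)$,
\[
    \Pr[\tau>n]\le\frac{m\overline V}{c(t+n)-c(t)} .
\]
Truncating at $n$ does not raise the cost, and it lowers $m\V(S)$ by at most $m\overline V\Pr[\tau>n]$. So $J^n_{m,t}\to J_{m,t}$ uniformly, and the limit is upper semicontinuous.

Now let $Z=N$, and define
\[
    W_{m,t}(p)=mv_\infty(p)-J_{m,t}(p)=\inf_S\big\{m\big(v_\infty(p)-\V(S)\big)+\E c(t+\tau)\big\},
    \qquad W_t=\sup_mW_{m,t}.
\]
The set $Z$ and these functions are Borel. The functions are at least $c(t)$, and $W_{m,t}$ is nondecreasing in $m$. Suppose that $\mu$ admits a sequence $(S_j)$ as in the statement. By truncation we may take its members to be finite-step. Then $W_{m,0}(\mu)\le C_0$ for every $m$, and so $W_0(\mu)\le C_0$.

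It remains to construct $\rho_t$. We claim that for every $p\in D_t$ some $\pi\in\mathcal F(p)$ satisfies
\begin{equation}\label{eq-select}
    \int J_{m,t+1}\,d\pi\ge mv_\infty(p)-W_t(p)\qquad\text{for all }m\ge1 .
\end{equation}
For each $j\ge1$, choose a finite-step persuasion $S'_j$ from $p$, with duration $\tau'_j$, such that
\[
    j\big(v_\infty(p)-\V(S'_j)\big)+\E c(t+\tau'_j)\le W_t(p)+1/j .
\]
Both terms on the left are nonnegative, so $\V(S'_j)\to v_\infty(p)$. Since $p\notin N$, we have $v_\infty(p)>v(p)$. Thus for large $j$ the persuasion $S'_j$ does not stop at once, and it has a first experiment $\pi_j\in\mathcal F(p)$. Conditioning on the outcome of $\pi_j$ gives, for every $m$,
\[
    \int J_{m,t+1}\,d\pi_j\ge m\V(S'_j)-\E c(t+\tau'_j)\ge m\V(S'_j)-W_t(p)-1/j .
\]
The set $\mathcal F(p)$ is compact, so a subsequence of $(\pi_j)$ converges to some $\pi\in\mathcal F(p)$. By (S1), this $\pi$ satisfies \eqref{eq-select}.

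The pairs $(p,\pi)$ with $p\in D_t$ and $\pi\in\mathcal F(p)$ that satisfy \eqref{eq-select} form a Borel set. Its sections over $D_t$ are nonempty, and they are compact by (S1). So (S2) gives a Borel selection $\rho_t$. For $\pi=\rho_t(p)$, inequality \eqref{eq-select} reads
\[
    m\Big(v_\infty(p)-\int v_\infty\,d\pi\Big)+\int W_{m,t+1}\,d\pi\le W_t(p).
\]
Both terms on the left are nonnegative, the first by Lemma \ref{lem-optimal}. Letting $m\to\infty$ shows that $\pi$ is exact and, by monotone convergence, that $\int W_{t+1}\,d\pi\le W_t(p)$.
\end{proof}

\section{Proof of Lemma \ref{lem-rates}}
\begin{proof}
Let $u_0=0$ and $u_k=L_kn_k$. For $0\le i<m$ let $s(i,m)=(u_m-u_i)/(m-i)$. Since $(L_k)$ is nondecreasing,
\begin{equation}\label{eq-slope}
    s(i,m)\ge\frac{L_m(n_m-n_i)}{m-i}\ge a\,(n_m-n_i).
\end{equation}

We first take the slopes $\bar d_k$ of the greatest convex minorant of $(u_k)$. Explicitly, we cut the positive integers into segments, starting with $i=0$. Given $i$, let $\bar d=\inf_{m>i}s(i,m)$. If the infimum is attained, say at $i'$, the next segment is $\{i+1,\dots,i'\}$ and we continue from $i'$. Otherwise the last segment is $\{i+1,i+2,\dots\}$. In both cases we set $\bar d_k=\bar d$ on the segment. These slopes have three properties.
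\begin{itemize}
    \item We have $a\le\bar d_1\le\bar d_2\le\cdots$. The first inequality follows from \eqref{eq-slope} and $n_m\ge1$. For $m>i'$, the number $s(i,m)\ge\bar d$ is a proper convex combination of $s(i,i')=\bar d$ and $s(i',m)$, so $s(i',m)\ge\bar d$.
    \item If $k$ lies in the segment that starts after $i$, then $\sum_{j\le k}\bar d_j=u_i+(k-i)\bar d_k\le u_k$.
    \item For the same $k$ and $i$ we have $\bar d_k=\inf_{m\ge k}s(i,m)$, whether the segment is finite or not. So \eqref{eq-slope} gives
    \begin{equation}\label{eq-partial}
        (n_k-n_i)/\bar d_k\le1/a .
    \end{equation}
\end{itemize}

Put $\gamma_k=1-\bar d_k/\bar d_{k+1}$. This is zero unless $k$ ends a finite segment. On a finite segment $\{i+1,\dots,i'\}$ define
\[
    d_k=\bar d_k\Big(1+\frac{\gamma_{i'}}{i'-i}\Big),
\]
and on an infinite segment let $d_k=\bar d_k$. The total increase on a finite segment is
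\begin{equation}\label{eq-increase}
    \sum_{k=i+1}^{i'}(d_k-\bar d_k)=\bar d_{i'}\gamma_{i'}\le\min\{\bar d_{i'},\ \bar d_{i'+1}-\bar d_{i'}\}.
\end{equation}
In particular, $(d_k)$ is nondecreasing and $\bar d_k\le d_k\le2\bar d_k$.

(a) By \eqref{eq-increase}, the increases on the segments before that of $k$ sum to at most $\bar d_k$. The increase on the segment of $k$ is also at most $\bar d_k$. Hence
\[
    \sum_{j\le k}d_j\le\sum_{j\le k}\bar d_j+2\bar d_k\le\sum_{j\le k+2}\bar d_j\le u_{k+2}.
\]

(b) On a finite segment, use \eqref{eq-slope} and the inequality $1/(1+x)\le1-x/2$ for $x\in[0,1]$. This gives
\[
    \sum_{j=i+1}^{i'}\eta_j\le\frac{i'-i}{L_{i'}}\Big(1-\frac{\gamma_{i'}}{2(i'-i)}\Big)\le(H_{i'}-H_i)-(\Gamma_{i'}-\Gamma_i).
\]
Now let $k$ lie in the segment that starts after $i$. By \eqref{eq-partial} we have $\eta_{i+1}+\dots+\eta_k\le1/a$, and in particular $\eta_k\le1/a$. The earlier segments contribute at most $H_i-\Gamma_i$. This is at most $H_{k-1}-\Gamma_{k-1}$, because $H_j-\Gamma_j$ increases with $j$.

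(c) We have $\bar d_j/\bar d_k=\prod_{l=j}^{k-1}(1-\gamma_l)\ge1-\sum_{l=j}^{k-1}\gamma_l\ge\frac12$. So $d_k\le2\bar d_k\le4\bar d_j\le4d_j$.
\end{proof}

\section{Proof of Lemma \ref{lem-cost}}
\begin{proof}
The sequence $(A_k)$ is nondecreasing. If it is bounded, then $\sum_j\gamma_j<\infty$, so $(d_k)$ is bounded by Lemma \ref{lem-rates}(c), and $B_k\to\infty$. Thus $A_k+B_k\to\infty$ in either case. The function $c$ is nondecreasing, and $c(t)\ge A_{\kappa(t)}+B_{\kappa(t)}$ whenever $t\ge1$ and $\kappa(t)<\infty$. So $c$ is a delay cost.

Let $z_k=(w_k-M/L_k)^+$ for $k\ge1$, and $\theta_k=w_ke^{-\Gamma_k}$ for $k\ge0$. Then $\theta_0=1$ and
\begin{equation}\label{eq-theta}
    \theta_k\le\frac{M}{L_k}e^{-\Gamma_k}+z_k\qquad(k\ge1).
\end{equation}
Since $R(n_k)=\eta_1+\dots+\eta_k$, Lemma \ref{lem-rates}(b) gives
\begin{equation}\label{eq-mass}
    \epsilon_{k-1}e^{R(n_k)}\le e^{1/a}e^{-(k-1)}\theta_{k-1}\qquad(k\ge1).
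\end{equation}
Consider a persuasion that meets the schedule. The sequence $(w_k)$ is bounded, so $\epsilon_k\to0$, and $\kappa(\tau)$ is finite almost surely. Also $\Pr[\kappa(\tau)\ge k]\le\epsilon_{k-1}$ for all $k\ge1$. We bound the two parts of $c$ separately.

\medskip\noindent\textbf{The running cost.}
There are $n_k-n_{k-1}$ steps $s\ge1$ with $\kappa(s)=k$, and each has $\Pr[\tau\ge s]\le\epsilon_{k-1}$. By \eqref{eq-mass},
\[
    \E c^\circ(\tau)\le\sum_{k\ge1}4\eta_ke^k\epsilon_{k-1}e^{R(n_k)}\le4e^{1+1/a}\sum_{k\ge1}\theta_{k-1}\eta_k .
\]
By \eqref{eq-theta} and $\eta_k\le1/a$,
\[
    \sum_{k\ge1}\theta_{k-1}\eta_k\le\frac{1+\Sigma}{a}+\frac Ma\sum_{k\ge2}\frac{\eta_k}{k-1}.
\]
By Lemma \ref{lem-rates}(b), the terms of the last sum with $2^i<k\le2^{i+1}$ add up to at most
$2^{-i}(1/a+H_{2^{i+1}-1})\le2^{-i}(i+2)/a$. Summing over $i\ge0$ bounds that sum by $6/a$.

\medskip\noindent\textbf{The terminal cost.}
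By \eqref{eq-mass},
\[
    \E\big[e^{R(\tau)}A_{\kappa(\tau)}\big]\le\sum_{k\ge1}\epsilon_{k-1}e^{R(n_k)}A_k
    \le6e^{1/a}\bigg(\sum_{m\ge0}e^{-m}\theta_m+\sum_{j\ge1}\gamma_j\sum_{m\ge j}e^{j-m}\theta_m\bigg).
\]
The first sum is at most $1+M/a+\Sigma$. For the second, use \eqref{eq-theta}, the fact that $e^{-\Gamma_m}/L_m$ is nonincreasing, and $\sum_{i\ge0}e^{-i}\le2$. It is at most
\[
    2M\sum_{j\ge1}\frac{\gamma_j}{L_j}e^{-\Gamma_j}+2\Sigma
    =4M\sum_{j\ge1}(\Gamma_j-\Gamma_{j-1})e^{-\Gamma_j}+2\Sigma
    \le4M\int_0^\infty e^{-x}\,dx+2\Sigma=4M+2\Sigma .
\]
Both bounds depend only on $a$, $M$ and $\Sigma$.
\end{proof}

\section{Proof of Lemma \ref{lem-embed}}
\begin{proof}
Identify $X$ with $[0,1]$. Let $v=2$ on $\{0,1\}$ and $v=1$ elsewhere. Assign distinct beliefs $p_x$ with $|p_x-\frac12|<\zeta/4$ to the sites $x$, and let $\mu$ be the belief of the initial site.

Consider an action at $x$ that moves to each site $y$ with probability $P(y)$. Its experiment puts mass $(1-\zeta)P(y)$ on $p_y$. The remaining mass $r\ge\zeta$ is divided between $0$ and $1$, with
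\[
    p_x-(1-\zeta)\sum_yP(y)p_y
\]
placed on $1$. This number differs from $r/2$ by less than $\zeta/2$, so it lies in $(0,r)$. We obtain a nontrivial experiment with mean $p_x$. Let $F$ consist of $T$ and these experiments.

A strategy induces the persuasion that runs the corresponding experiments and stops on reaching $\{0,1\}$. It behaves like the MDP with an extra independent chance $\zeta$ of finishing at each step, which gives the formula for $\Pr[\tau>x]$. In particular it stops in $\{0,1\}$ almost surely, so it earns $2$ and is optimal.

An optimal Markov persuasion also earns $2$. So it continues at every $p_x$ that it reaches with positive probability, and there it uses the experiment of some action at $x$. It stops at $0$ and $1$, where no nontrivial experiment is available. Hence it is induced by a memoryless strategy.
\end{proof}

\section{Proof of Lemma \ref{lem-blocks}}
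\begin{proof}
Let $U_i=\sum_{k\in I_i}w_k$ and $\nu_i=(2i+1)\big(1/L_{i^2}-1/L_{(i+1)^2}\big)\ge0$. Summation by parts gives $\sum_i\nu_i\le3\sum_i1/L_{i^2}<\infty$. We also have
\begin{equation}\label{eq-block}
    h_i\le1/a\qquad\text{and}\qquad H_{(i+1)^2}-H_{i^2}\le h_i+\nu_i .
\end{equation}

We first show that
\begin{equation}\label{eq-diverge}
    \sum_{i\ge1}(U_i-Mh_i)^+=\infty\qquad\text{for every }M>0 .
\end{equation}
Let $E=e^{8/a}$. We have $H_{(i+2)^2}-H_{i^2}\le(4i+4)/(ai^2)\le8/a$, and $e^k\epsilon_k$ is nonincreasing. So $w_k\le Ew_j$ whenever $j\in I_i$ and $k\in I_{i+1}$. Averaging over $j$ gives $w_k\le EU_i/(2i+1)$. Since $|I_{i+1}|\le2(2i+1)$,
\[
    \sum_{k\in I_{i+1}}\Big(w_k-\frac{EM}{L_k}\Big)^+
    \le2E\Big(U_i-\frac{M(2i+1)}{L_{(i+2)^2}}\Big)^+
    \le2E\big((U_i-Mh_i)^++M\nu_{i+1}\big).
\]
The left side is not summable over $i$, because Assumption \ref{as-series} fails. This proves \eqref{eq-diverge}.

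Fix $M>0$. By \eqref{eq-diverge}, the sum of $U_i$ over the indices $i\ge i_0$ with $U_i>Mh_i$ is infinite. Take these indices in increasing order until the sum of their $U_i$ first reaches $M$, and call the resulting set $\mathcal A$. Then $\sum_{m\in\mathcal A}U_m\ge M$, and every $m\in\mathcal A$ satisfies
\[
    \sum_{i\in\mathcal A,\ i<m}h_i\le\frac1M\sum_{i\in\mathcal A,\ i<m}U_i\le1 .
\]
For $m\in\mathcal A$ and $k\in I_m$, \eqref{eq-block} now gives
\[
    H_k\le H_{i_0^2}+\sum_{i=i_0}^m(h_i+\nu_i)\le c_0+\sum_{i_0\le i<m,\ i\notin\mathcal A}h_i,
    \qquad\text{where }c_0=H_{i_0^2}+1+\frac1a+\sum_{i\ge1}\nu_i .
\]
Therefore $\Theta(\mathcal A)\ge e^{-c_0}\sum_{m\in\mathcal A}U_m\ge e^{-c_0}M$. Since $c_0$ does not depend on $M$, the lemma follows.
\end{proof}

\end{document}
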